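# An Inertial Proximal Method under Dry Friction: a Short Convergence Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space $H$, we consider the algorithm

$$(\mathcal A)\qquad (x_{n+2}-2x_{n+1}+x_n)/\lambda_n^2+A\big((x_{n+2}-x_{n+1})/\lambda_n\big)+\partial g(x_{n+2})\ni 0 .$$

Here $A$ is an everywhere defined maximal monotone operator with $0\in\operatorname{int}A(0)$, the function $g$ is closed, convex and bounded below with $\operatorname{int}(\operatorname{dom}g)\neq\emptyset$, and the steps $\lambda_n>0$ are nondecreasing. A theorem of Cabot (2004) makes three claims: $(x_n)$ has finite length, its limit satisfies $0\in A(0)+\partial g(x_\infty)$, and the limit is reached in finitely many steps if $0\in\operatorname{int}(A(0)+\partial g(x_\infty))$. We show that the third claim is false, even for $H=\mathbb R$. From one inequality we derive the first two claims in full, and the third when $g$ is Fréchet differentiable at $x_\infty$. For nonsmooth $g$ and $\dim H<\infty$, the same inequality gives finite convergence unless $A(0)$ and $-\partial g(x_\infty)$ are internally tangent. No weaker condition on these two sets suffices.

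*Key words and phrases.* Inertial proximal algorithm, dry friction, finite convergence, supporting hyperplane.

## 1. Introduction

Adly, Attouch and Cabot [3] studied how dry friction brings the oscillator

$$\ddot x(t)+\partial\Phi(\dot x(t))+\nabla f(x(t))\ni0$$

to rest in finite time. In the report [6], Cabot considered the implicit scheme $(\mathcal A)$, which allows a nonsmooth potential, under the following hypotheses.

**(H)** The operator $A:H\rightrightarrows H$ is maximal monotone, with $\operatorname{dom}A=H$ and $0\in\operatorname{int}A(0)$. The function $g:H\to\mathbb R\cup\{+\infty\}$ is closed and convex, with $\operatorname{int}(\operatorname{dom}g)\ne\emptyset$ and $\inf g>-\infty$. The sequence $(\lambda_n)$ is positive and nondecreasing.

His main result [6, Theorem 4.1] consists of three claims:

- **(C1)** $\sum|x_{n+1}-x_n|<+\infty$, so that $(x_n)$ has a strong limit $x_\infty$.
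- **(C2)** $0\in A(0)+\partial g(x_\infty)$.
- **(C3)** If $0\in\operatorname{int}(A(0)+\partial g(x_\infty))$, the convergence is *finite*, that is, $x_n=x_\infty$ for all large $n$.

**This theorem cannot be proved as stated, because (C3) is false.** For $A=\partial(|\cdot|+|\cdot|^2)$ and $g=|\cdot|+\frac12|\cdot|^2$ on $\mathbb R$, the sequence $x_n=2^{-n}$ satisfies $(\mathcal A)$ with unit steps, although $A(0)+\partial g(0)=[-2,2]$ (Example 4.1).

We give a short proof of (C1) and (C2) under (H) alone, and of (C3) when $g$ is Fréchet differentiable at $x_\infty$. In finite dimension we also find the condition that should replace that of (C3) for nonsmooth $g$. By (C2), the convex sets $A(0)$ and $-\partial g(x_\infty)$ meet. The hypothesis of (C3) forbids them to touch a hyperplane at a common point from *opposite* sides. What must be forbidden is that they do so from the *same* side.

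The proof rests on inequality (2) below, which concerns an arbitrary ball contained in $A(0)$. A ball centred at the origin gives (C1) and (C2), and moving the centre gives finite convergence. Apart from elementary convexity, we use only the Banach–Steinhaus theorem and the weak compactness of balls. We do not need the dissipation function $\Phi_A$ of [6], the local boundedness theorem for monotone operators, or any semicontinuity property of $A$.

Several ingredients come from earlier work. The energy estimate behind (C1) is that of [6] in condensed form, (C2) is obtained from a weak cluster point of the forces as in [6], and our first counterexample adds a kink to the potential of [6, Example 4.3]. Absorbing a vanishing term in a ball contained in the friction set is a standard device for smooth potentials; see [3] and [1, Theorem 2.12]. Finite convergence of related algorithms with smooth potentials is proved in [1, 2], and [2] handles nonsmooth potentials through their Moreau envelopes. The boundary case for the smooth continuous system is the subject of [7]. Finally, Baji and Cabot [4] published a later study of finite convergence for the inertial proximal algorithm with dry friction. We could not consult its text, which may already amend (C3), so we claim no priority for the correction.

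Section 2 contains the basic inequality. In Section 3 we examine the limit, assuming that it exists. Section 4 proves that it does, states the main result (Theorem 4.1), and shows by examples why its restrictions are needed.

## 2. Algorithm $(\mathcal A)$. A basic inequality

Throughout, $H$ is a real Hilbert space, $\mathbb B(c,r)$ is the closed ball with centre $c$ and radius $r$, and (H) is in force. We refer to [5] for the basic facts on monotone operators. Our arguments apply to any sequence $(x_n)$ satisfying $(\mathcal A)$. There is exactly one such sequence for each pair $(x_0,x_1)$. Indeed, the sum $M$ of two maximal monotone operators, one of them everywhere defined, is maximal monotone, and $(\mu I+M)^{-1}$ is then single-valued and everywhere defined for $\mu>0$.

For $n\ge2$, denote the displacement, the velocity and the acceleration by

$$d_n=x_n-x_{n-1},\qquad w_n=d_n/\lambda_{n-2},\qquad a_n=(x_n-2x_{n-1}+x_{n-2})/\lambda_{n-2}^2 .$$

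Then $(\mathcal A)$ means that there are vectors $p_n$ such that

$$-p_n\in\partial g(x_n),\qquad p_n-a_n\in A(w_n)\qquad(n\ge2).\tag{1}$$

In particular, $g(x_n)$ is finite for $n\ge2$.

**Lemma 2.1.** *If $\mathbb B(c,r)\subset A(0)$, then for every $n\ge3$,*

$$g(x_{n-1})-g(x_n)\ \ge\ \langle p_n,d_n\rangle\ \ge\ \langle c+a_n,d_n\rangle+r|d_n|.\tag{2}$$

*Proof.* The first inequality is the subgradient inequality at $x_n$. Since $d_n$ is a positive multiple of $w_n$, monotonicity gives $\langle p_n-a_n-z,d_n\rangle\ge0$ for all $z\in A(0)$. Maximizing $\langle z,d_n\rangle$ over $\mathbb B(c,r)$ gives the second inequality. □

## 3. The limit of a convergent sequence

In this section we suppose that $x_n\to x_\infty$ strongly. Since $\lambda_n\ge\lambda_0>0$, it follows that $w_n\to0$ and $a_n\to0$.

### 3.1. The equilibrium condition

**Proposition 3.1.** *The sequence $(p_n)$ is bounded, and its weak cluster points belong to both $A(0)$ and $-\partial g(x_\infty)$. In particular, $0\in A(0)+\partial g(x_\infty)$.*

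*Proof.* Apply (2) with $c=0$ and some $r>0$. Once $|a_n|\le r$, we have $g(x_{n-1})-g(x_n)\ge\langle p_n,d_n\rangle\ge0$. As $g$ is bounded below, $\langle p_n,d_n\rangle\to0$, and hence $\langle p_n,w_n\rangle\to0$. The inequality $\langle p_n-a_n-z,w_n-y\rangle\ge0$, valid for $z\in A(y)$, therefore yields

$$\limsup_{n\to\infty}\,\langle p_n,y\rangle\le\langle z,y\rangle\qquad\text{whenever } z\in A(y).\tag{3}$$

Since $\operatorname{dom}A=H$, this applies to $y$ and $-y$ for every $y\in H$. By the Banach–Steinhaus theorem, $(p_n)$ is bounded, so it has weak cluster points.

Let $p$ be one of them. By (3), $\langle z-p,y\rangle\ge0$ whenever $z\in A(y)$, so $p\in A(0)$ by maximality. Passing to the limit along a subsequence in $g(x)\ge g(x_n)-\langle p_n,x-x_n\rangle$, and using the lower semicontinuity of $g$, we get $-p\in\partial g(x_\infty)$. □

### 3.2. Conditions for finite convergence

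**Definition 3.1.** *Two convex sets $C,C'\subset H$ are* internally tangent *if there are a point $p\in C\cap C'$ and a unit vector $\nu$ such that*

$$\langle c,\nu\rangle\le\langle p,\nu\rangle\qquad\text{for all }c\in C\cup C'.$$

Such a point $p$ lies on both boundaries. Internal tangency is thus impossible if, for instance, one set is contained in the interior of the other.

**Proposition 3.2.** *The convergence is finite in each of the following cases:*

*(a) $g$ is Fréchet differentiable at $x_\infty$, and $-\nabla g(x_\infty)\in\operatorname{int}A(0)$;*

*(b) $\dim H<\infty$, and $A(0)$ and $-\partial g(x_\infty)$ are not internally tangent.*

*Proof.* Let $c\in\operatorname{int}A(0)$, and choose $\varepsilon>0$ with $\mathbb B(c,2\varepsilon)\subset A(0)$. For large $k$ we have $|a_k|\le\varepsilon$, so (2) gives

$$g(x_{k-1})-g(x_k)\ge\langle c,d_k\rangle+\varepsilon|d_k|.$$

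Sum over $n<k\le m$, apply the triangle inequality, and let $m\to\infty$. Since $g$ is lower semicontinuous,

$$g(x_n)-g(x_\infty)\ \ge\ \langle c,x_\infty-x_n\rangle+\varepsilon|x_\infty-x_n|\qquad\text{for all large }n.\tag{4}$$

(a) For $c=-\nabla g(x_\infty)$, inequality (4) reads $\varepsilon|x_n-x_\infty|\le o(|x_n-x_\infty|)$. Hence $x_n=x_\infty$ for all large $n$.

(b) Suppose that $x_n\ne x_\infty$ for infinitely many $n$. Along a subsequence of these indices, $(x_\infty-x_n)/|x_\infty-x_n|$ tends to a unit vector $\nu$ and, by Proposition 3.1, $p_n$ tends to some $p\in A(0)\cap(-\partial g(x_\infty))$. Consider the inequalities

$$\langle p_n,x_\infty-x_n\rangle\ \ge\ g(x_n)-g(x_\infty)\ \ge\ \langle c,x_\infty-x_n\rangle .$$

The first holds by (1). The second holds for each $c\in-\partial g(x_\infty)$ by definition, and for each $c\in\operatorname{int}A(0)$ and large $n$ by (4). Dividing by $|x_\infty-x_n|$ and passing to the limit, we obtain $\langle p,\nu\rangle\ge\langle c,\nu\rangle$ for all these $c$. This extends to all $c\in A(0)$, because the interior of this convex set is dense in it. The two sets are thus internally tangent, a contradiction. □

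## 4. Convergence of the algorithm

### 4.1. Main result

**Theorem 4.1.** *Assume (H), and let $(x_n)$ satisfy $(\mathcal A)$. Then:*

*(i) $\sum|x_{n+1}-x_n|<+\infty$, and $(x_n)$ converges strongly to some $x_\infty$.*

*(ii) $0\in A(0)+\partial g(x_\infty)$.*

*(iii) If $0\in\operatorname{int}(A(0)+\partial g(x_\infty))$ and $g$ is Fréchet differentiable at $x_\infty$, the convergence is finite.*

*(iv) If $\dim H<\infty$ and the sets $A(0)$ and $-\partial g(x_\infty)$ are not internally tangent, the convergence is finite.*

*Proof.* Since the steps are nondecreasing, we have for $n\ge3$

$$\langle a_n,d_n\rangle=\frac{\langle d_n-d_{n-1},d_n\rangle}{\lambda_{n-2}^2}\ge\frac{|d_n|^2-|d_{n-1}|^2}{2\lambda_{n-2}^2}\ge\frac{|w_n|^2-|w_{n-1}|^2}{2}.$$

Choose $r>0$ with $\mathbb B(0,r)\subset A(0)$. Summing (2) with $c=0$ gives

$$r\sum_{n\ge3}|d_n|\le g(x_2)-\inf g+\tfrac12|w_2|^2<+\infty,$$

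which proves (i). Proposition 3.1 now gives (ii). In (iii) we have $\partial g(x_\infty)=\{\nabla g(x_\infty)\}$, so (iii) and (iv) are the two cases of Proposition 3.2. □

### 4.2. Counterexamples and optimality

We first show that the differentiability assumption cannot be removed from (iii).

**Example 4.1 (failure of (C3)).** Let $H=\mathbb R$, $\lambda_n=1$, $\operatorname{Sgn}=\partial|\cdot|$, and

$$A(w)=\operatorname{Sgn}(w)+2w,\qquad g(x)=|x|+x^2/2,\qquad x_n=2^{-n}.$$

Hypothesis (H) holds. With $t=x_{n+2}$ we have $x_{n+1}=2t$ and $x_n=4t$, so the left-hand side of $(\mathcal A)$ reduces to

$$(t-4t+4t)+(-1-2t)+(1+t)=0 .$$

Thus $(x_n)$ is the sequence generated from $x_0=1$ and $x_1=1/2$. It never reaches its limit $0$, although $0$ is interior to $A(0)+\partial g(0)=[-2,2]$.

**Remark 4.1.** The faulty step in [6] is inclusion (12) of that paper, where outer semicontinuity is invoked at a point that varies with $n$. It asserts that $A((x_{n+2}-x_{n+1})/\lambda_n)$ is eventually close to $A((x_{n+2}-x_\infty)/\lambda_n)$. In Example 4.1 these sets are $\{-1-2t\}$ and $\{1+2t\}$. Since $A=\partial[\theta(|\cdot|)]$ with $\theta(s)=s+s^2$, the example also refutes Proposition 3.2 and Corollaries 3.2 and 4.2 (iii) of [6]. The conclusions of [6, Examples 4.1 and 4.2] remain true, by (iv) above.

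The same construction works for every internally tangent pair. Consequently, the condition in (iv) is the weakest sufficient condition that involves only the sets $A(0)$ and $\partial g(x_\infty)$.

**Proposition 4.1.** *Let $A$ and $g$ be as in (H), and suppose that $A(0)$ and $-\partial g(\bar x)$ are internally tangent. Then there exist $\tilde A$ and $\tilde g$ as in (H), with $\tilde A(0)=A(0)$ and $\partial\tilde g(\bar x)=\partial g(\bar x)$, for which $(\mathcal A)$ with unit steps generates a sequence that converges to $\bar x$ and never reaches it.*

*Proof.* After a translation, $\bar x=0$. Let $p$ and $\nu$ be as in Definition 3.1. Let $\sigma_C$ and $\sigma_D$ be the support functions of the nonempty closed convex sets $C=A(0)$ and $D=\partial g(0)$, and put

$$\tilde A=\partial(\sigma_C+|\cdot|^2),\qquad \tilde g=\sigma_D+\tfrac12|\cdot|^2 .$$

Then $\tilde A(0)=C$ and $\partial\tilde g(0)=D$. Since $\sigma_C(y)\le\langle z,y\rangle$ for $z\in A(y)$, the closed convex function $\sigma_C$ is finite everywhere, hence continuous, and $\operatorname{dom}\tilde A=H$. The bounds $\langle-p,\cdot\rangle\le\sigma_D\le g-g(0)$ show that $\tilde g$ is bounded below and that $\operatorname{dom}\tilde g\supset\operatorname{dom}g$. So (H) holds.

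Take $x_n=-2^{-n}\nu$, for which $d_n=-x_n$ and $a_n=x_n$. Tangency gives $p\in\partial\sigma_C(d_n)$ and $-p\in\partial\sigma_D(x_n)$. Therefore $p-2x_n\in\tilde A(d_n)$ and $x_n-p\in\partial\tilde g(x_n)$. This is (1) with $p_n=p-x_n$. □

Our last example shows that Gâteaux differentiability is not enough in (iii), and that (iv) fails in infinite dimension.

**Example 4.2.** Let $H=\ell^2$, with orthonormal basis $(e_n)_{n\ge0}$. Put $\lambda_n=1$, $t_n=10^{-n-2}$ and $x_n=t_ne_n$. For $n\geq 2$ we then have $d_n=t_n(e_n-10e_{n-1})$ and $|a_n|\le4t_0<1/20$. For $m\ge2$, set $v_m=e_{m-1}+2e_m$ and $u_m=-v_m-a_m$. Define the Lipschitz convex functions

$$g(x)=\sup_{m\ge2}\big(\langle v_m,x\rangle-t_m\big),\qquad f(w)=\max\Big\{\frac{|w|}{20},\ \sup_{m\ge2}\big(\langle u_m,w\rangle-5t_m\big)\Big\},$$

and let $A=\partial f$.

Since $f(0)=0$ and $f\ge|\cdot|/20$, we have $\mathbb B(0,1/20)\subset A(0)$. For each $x$, the terms defining $g(x)$ tend to $0$, so $g\ge0=g(0)$. Thus (H) holds. For each $k$, we have $g(se_k)=0$ when $|s|$ is small. Hence $\partial g(0)=\{0\}$, and the continuous convex function $g$ is Gâteaux differentiable at $0$.

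Fix $n\ge2$. In the supremum defining $g(x_n)$, the term $m=n$ equals $t_n$, the term $m=n+1$ equals $t_n-t_{n+1}$, and the others are negative. So $v_n\in\partial g(x_n)$.

Next, the quantity $-\langle v_m,d_n\rangle-5t_m$ equals $3t_n$ for $m=n$, equals $-30t_n$ for $m=n-1$, and is negative for all other $m$. Moreover, $|\langle a_m,d_n\rangle|\le|d_n|/20<t_n$. In the definition of $f(d_n)$, the term $m=n$ therefore exceeds $2t_n$, while all the others are less than $t_n$. So $u_n\in A(d_n)$.

Thus (1) holds with $p_n=-v_n$. The sequence $(x_n)$ tends to $0$ without reaching it, although $-\partial g(0)=\{0\}\subset\operatorname{int}A(0)$.

**Further remarks.** The proof of Proposition 3.2 (a) also covers some nonsmooth potentials in infinite dimension. The index from which (4) holds depends on $\varepsilon$, but not on the centre $c$ of the ball $\mathbb B(c,2\varepsilon)\subset A(0)$. Under (H), the convergence is therefore finite whenever there are a nonempty set $K$ and $\varepsilon>0$ such that $K+\mathbb B(0,2\varepsilon)\subset A(0)$ and

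$$g(x)-g(x_\infty)\le\sup_{c\in K}\,\langle c,x_\infty-x\rangle+o(|x-x_\infty|)\qquad\text{as }x\to x_\infty .$$

This applies, for example, if $g$ is $L$-Lipschitz near $x_\infty$ and $\mathbb B(0,r)\subset A(0)$ for some $r>L$.
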